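\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{assum}[theo]{Assumption}
\theoremstyle{remark}
\newtheorem{rema}[theo]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Penalization Error and Iteration Complexity of\\
Penalized Underdamped Langevin Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the penalty approach of G\"urb\"uzbalaban, Hu and Zhu to sampling from
$\pi\propto e^{-f}$ on a convex body $\C\subset\R^d$, where $f$ is smooth and may be
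non-convex. It replaces $\pi$ by
$\pi_\delta\propto\exp(-f-\mathrm{dist}(\cdot,\C)^2/\delta)$. We prove that
$\W_q(\pi_\delta,\pi)$ has exact order $\sqrt\delta$ for every finite $q$ and every $d$, and
that the worst-case constant is linear in $d$. For $q=2$ and $d\ge3$, the known exponents of
$\delta$ were $1/8$ and, later, $1/4+1/(2d)$. We then show that penalized underdamped Langevin
Monte Carlo reaches total variation error $\eps$ from a cold start in $\tO(d^2/\eps^2)$
iterations, with no hidden polynomial factor of $d$, and we prove a lower bound of the same
order on its worst-case mixing time at any fixed friction. The earlier rate was $\eps^{-7}$,
and it required a smooth boundary and a Lipschitz Hessian. With stochastic gradients, we reduce
the 2-Wasserstein complexity from $\eps^{-132}$ to $\eps^{-3}$. Finally, randomizing the point
where the gradient is evaluated and discarding infeasible outputs gives complexity
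$\tO(d^{5/3}/\eps^{2/3})$.
\end{abstract}

\section{Introduction}

Let $\C\subset\R^d$ be a convex body and let $f:\R^d\to\R$ have a Lipschitz gradient. Our task
is to draw a sample from
\begin{equation}\label{eq:target}
\pi(x)\propto e^{-f(x)},\qquad x\in\C .
\end{equation}
Posterior distributions under norm constraints are a typical example. Langevin algorithms can
enforce the constraint by projecting their iterates \cite{BEL,Lam}, or by running without
constraints on the penalized target
\begin{equation}\label{eq:pen}
\pi_\delta\propto e^{-U},\qquad U=f+\rho^2/\delta,\qquad \rho(x)=\mathrm{dist}(x,\C).
\end{equation}
The second approach was analyzed by Brosse et al.\ \cite{BDMP} for convex $f$.
G\"urb\"uzbalaban, Hu and Zhu \cite{GHZ} extended it to non-convex $f$, underdamped dynamics and
stochastic gradients. Their main approximation result \cite[Theorem 2.7]{GHZ} is
\[
\W_2(\pi_\delta,\pi)=\mathcal O\big((\delta\log(1/\delta))^{1/8}\big).
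\]
Their fastest guarantee is $\tO(\sqrt d/\eps^7)$ iterations in total variation, for penalized
underdamped Langevin Monte Carlo (PULMC).

Yu, Zhang and Yu \cite{YZY} improved the approximation error to
$\W_q(\pi_\delta,\pi)=\mathcal O(\delta^{1/(2q)+1/(2d)})$ when $1/q+1/d<1$, with a constant that
is exponential in $d$. They also proved a lower bound of order $\sqrt\delta$ under a moment
condition. This leaves a gap for $\W_2$ in every dimension $d\geq3$. We close that gap and then
determine the complexity of PULMC.

\subsection{Approach and Contributions}

In this summary, the radii of $\C$, the smoothness constant of $f$, the friction and the noise
level are fixed, and $|\nabla f(0)|=\mathcal O(d)$.

\begin{itemize}
\item We prove $\W_q(\pi_\delta,\pi)=\mathcal O(qd\sqrt\delta)$ (Theorem~\ref{thm:bias}). The
order $\sqrt\delta$ is attained by every instance, and the factor $d$ is attained by a uniform
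distribution (Proposition~\ref{prop:biaslow}). The proof bounds $\pi_\delta-\pi$ in a negative
Sobolev norm through a trace inequality.

\item PULMC needs $\tO(d^2/\eps^2)$ iterations in total variation on every convex body
(Theorem~\ref{thm:tv}), and its mixing time can be $\Omega(d^2/\eps^2)$
(Theorem~\ref{thm:low}). The upper bound combines three facts. The diffusion mixes at a rate
independent of $\delta$. The curvature of the penalty is felt only on a set of probability
$\mathcal O(d\sqrt\delta)$. Finally, the total variation bias obeys the same bound as the
Kullback--Leibler (KL) bias up to a logarithm, which avoids the square root in Pinsker's
inequality.

\item The stochastic gradient version (PSGULMC) needs $\tO(d^2/\eps^{5/2}+d/\eps^3)$ gradient
estimates in $\W_2$. It uses one estimate per step, and the noise needs only a second moment
(Proposition~\ref{prop:sg}).

\item A randomized variant (R-PULMC) with restarts needs $\tO(d^{5/3}/\eps^{2/3})$ gradients
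and projections in expectation (Proposition~\ref{prop:rand}).
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Algorithm & Additional assumptions & Metric & Complexity\\
\midrule
PULMC \cite{GHZ} & Lipschitz Hessian, smooth $\partial\C$ & TV & $\sqrt d/\eps^{7}$\\
PULMC \cite{YZY} & strongly convex $f$ & $\W_1$; $\W_2$ & $\eps^{-4}$; $\eps^{-7+6/d}$\\
Randomized midpoint \cite{YZY} & strongly convex $f$ & $\W_1$; $\W_2$
 & $\eps^{-8/3}$; $\eps^{-5+14/(3d)}$\\
PSGULMC \cite{GHZ} & strongly convex $f$ & $\W_2$ & $d^{3/2}/\eps^{39}$\\
PSGULMC \cite{GHZ} & none & $\W_2$ & $d^7/(\eps^{132}\mu_*^3)$\\
\midrule
PULMC, Theorem~\ref{thm:tv} & none & TV, $\W_1$ & $d^2/\eps^2$\\
PULMC, Proposition~\ref{prop:sg} & none & $\W_2$ & $d^2/\eps^{5/2}$\\
PSGULMC, Proposition~\ref{prop:sg} & none & $\W_2$ & $d^2/\eps^{5/2}+d/\eps^3$\\
R-PULMC, Proposition~\ref{prop:rand} & none & TV, $\W_2$ & $d^{5/3}/\eps^2$\\
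R-PULMC with restarts & none & TV, $\W_2$ & $d^{5/3}/\eps^{2/3}$\\
\bottomrule
\end{tabular}
\caption{Penalized underdamped methods, up to logarithms. The entries in the upper block hide
further dependence on $d$ (see Remark~\ref{rem:dim}), and $\mu_*$ is a contraction rate that
depends on $\delta$.}
\end{table}

\subsection{Related Work}

For convex $f$, bounds of order $\sqrt\delta$ in total variation and $\W_1$ go back to
\cite{BDMP}. Ali, Dong and Wang \cite{ADW} combine the approximation results of \cite{GHZ} with
nonreversible dynamics. The passage from negative Sobolev norms to Wasserstein distances that we
use is due to Peyre \cite{Pey} and Ledoux \cite{Led}.

Our mixing estimate for the diffusion is deduced from two existing theorems: the $L^2$ decay of
Cao, Lu and Wang \cite{CLW}, and the hypercontractivity of Li and Lu \cite{LL}, which builds on
\cite{Lu}. Xin and Zhang \cite{XZ} exploit the small average curvature of Moreau envelopes of
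lasso-type penalties for the overdamped algorithm. Closing a KL recursion by a change of measure
to the target is also a known device; see \cite{ZDLG} for the underdamped case. R-PULMC is a
one-gradient form of the randomized midpoint method of Shen and Lee \cite{SL}. The use of a
shifted auxiliary process to turn mean-zero errors into a KL bound follows an idea of
Altschuler, Chewi and Zhang \cite{ACZ}. The power $5/6$ of the smoothness constant, which gives
our $d^{5/3}$, appears in their work on unconstrained targets.

Samplers built on membership queries depend only polylogarithmically on $1/\eps$ for log-concave
targets, and use order $d^2$ queries from a warm start on well-conditioned bodies
\cite{KVZ,LPST}. We do not improve on their dependence on $\eps$. Our results concern unadjusted
penalized algorithms, which need no values of $f$ and tolerate gradient noise.

Notation is collected in Appendix~\ref{app:not}, and all proofs are in Appendix~\ref{app:proofs}.

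\section{Main Results}

The following assumption is in force throughout.

\begin{assum}\label{ass:main}
The set $\C$ is compact and convex, with $B(0,r)\subset\C\subset B(0,R)$ and $r>0$. The gradient
of $f$ is $L$-Lipschitz on $\R^d$.
\end{assum}

All our bounds are expressed through
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{d+R|\nabla f(0)|+LR^2}{r},\qquad p=\Lambda\sqrt\delta .
\end{equation}
The letters $C$ and $c$ denote large and small positive constants that depend only on $r,R,L$
and the friction $\gamma$. They do not depend on $d$, $\delta$ or $\nabla f(0)$. As in
\cite{GHZ}, they may be exponential in the parameters on which they depend. The notations $\tO$
and $\tilde\Theta$ hide such constants and logarithmic factors.

\subsection{The Exact Order of the Distance Between $\pi_\delta$ and $\pi$}

Conditioning $\pi_\delta$ on $\C$ gives $\pi$. The error therefore comes entirely from the layer
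outside $\C$, which the first lemma controls.

\begin{lemm}\label{lem:trace}
Suppose $p\le1/4$. For a bounded Lipschitz function $g$, put
$A=\int(\Lambda|g|+\frac Rr|\nabla g|)\,d\pi_\delta$. Then
\[
\int_{\C^c}|g|\,d\pi_\delta\le2\sqrt\delta\,A,\qquad \int\rho|g|\,d\pi_\delta\le\delta A .
\]
In particular, $\TV(\pi_\delta,\pi)=\pi_\delta(\C^c)\le2p$ and
$\int\rho\,d\pi_\delta\le\Lambda\delta$.
\end{lemm}

Let $c_\pi$ be the least constant such that $\int|g|\,d\pi\le c_\pi\int|\nabla g|\,d\pi$ for all
Lipschitz $g$ with $\int g\,d\pi=0$.

\begin{theo}\label{thm:bias}
If $\delta\le1/(16\Lambda^2)$, then for every $q\in[1,\infty)$,
\[
\W_q(\pi_\delta,\pi)\le4q\Big(\Lambda c_\pi+\frac Rr\Big)\sqrt\delta .
\]
Moreover, $c_\pi\le2Re^{LR^2/2}$, and $c_\pi\le2R$ if $f$ is convex.
\end{theo}

For $f=0$ the bound is at most $12q\,(dR/r)\sqrt\delta$. The next result shows that its
dependence on $\delta$, $d$ and $R/r$ cannot be improved.

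\begin{prop}\label{prop:biaslow}
For every $\C$ and $f$ we have $\liminf_{\delta\to0}\delta^{-1/2}\W_1(\pi_\delta,\pi)>0$. If
$d\ge3$ and $R\ge96r$, there is a body satisfying Assumption~\ref{ass:main} for which, with
$f=0$, this lower limit is at least $dR/(200r)$.
\end{prop}

\subsection{Penalized Underdamped Langevin Monte Carlo with Deterministic Gradient}

Fix a friction $\gamma>0$. The penalized underdamped diffusion
\begin{equation}\label{eq:sde}
dX_t=V_t\,dt,\qquad dV_t=-\big(\gamma V_t+\nabla U(X_t)\big)dt+\sqrt{2\gamma}\,dW_t
\end{equation}
has invariant law $\mu=\pi_\delta\otimes\N(0,I_d)$. Given a stepsize $\eta$, let $t_k=k\eta$ and
$I_k=[t_k,t_{k+1})$. The integrator of \cite{CCBJ} replaces $\nabla U(X_t)$ on $I_k$ by a vector
$g_k$ and solves the resulting equation exactly. Put $\psi_0(t)=e^{-\gamma t}$ and
$\psi_{j+1}(t)=\int_0^t\psi_j$. The state $(x_k,v_k)$ at time $t_k$ then obeys
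\begin{equation}\label{eq:alg}
\begin{aligned}
v_{k+1}&=\psi_0(\eta)v_k-\psi_1(\eta)g_k+\sqrt{2\gamma}\int_{I_k}\psi_0(t_{k+1}-t)\,dW_t,\\
x_{k+1}&=x_k+\psi_1(\eta)v_k-\psi_2(\eta)g_k+\sqrt{2\gamma}\int_{I_k}\psi_1(t_{k+1}-t)\,dW_t .
\end{aligned}
\end{equation}
PULMC is the choice $g_k=\nabla U(x_k)$, which costs one gradient of $f$ and one projection. All
algorithms below start from the law used for PULMC in \cite{GHZ},
\[
(x_0,v_0)\sim\N\big(0,(L+4/\delta)^{-1}I_{2d}\big),
\]
and $\nu_k$ denotes the law of $x_k$.

\begin{theo}\label{thm:tv}
Let $\eps\in(0,1/2)$. Run PULMC with $\sqrt\delta=c\,\eps/(\Lambda\log(1/\eps))$ and
$\eta=c\,\delta$, for a sufficiently small constant $c$. There is $K=\tO(\Lambda^2/\eps^2)$ such
that $\TV(\nu_k,\pi)\le\eps$ and $\W_1(\nu_k,\pi)\le\eps$ for all $k\ge K$.
\end{theo}

No other tuning of $\delta$ and $\eta$ improves this order.

\begin{theo}\label{thm:low}
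There are absolute constants $c_0,\eps_0>0$ with the following property. Let $d\ge2$ and
$G\ge1$. Let $\C$ be the product of $[-1,1]^2$ and the unit ball of $\R^{d-2}$, and let
$f(x)=Gx^{(1)}$. Run PULMC with any $\delta,\eta>0$ and any $\gamma\in(0,G]$. If
$0<\eps\le\eps_0$ and $\TV(\nu_k,\pi)\le\eps$ for all $k\ge K$, then $K\ge c_0G^2/\eps^2$.
\end{theo}

In this example $r=1$, $R=\sqrt3$ and $L=0$. Take $G=d\geq\gamma$. Over the class with these
parameters and $|\nabla f(0)|\le d$, the two theorems show that optimally tuned PULMC at fixed
friction has worst-case mixing time $\tilde\Theta(d^2/\eps^2)$.

\begin{rema}\label{rem:dim}
The bound $\tO(\sqrt d/\eps^7)$ of \cite{GHZ} takes $\delta=\eps^4$ and absorbs the dependence of
the penalization error on $d$ into constants. For $f=0$ on the unit ball,
\[
\frac1{\pi_\delta(\C)}=1+d\int_0^\infty(1+t)^{d-1}e^{-t^2/\delta}dt\ge1+\frac{d\sqrt\delta}2 .
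\]
With $\delta=\eps^4$, the penalization error is thus at least $1/3$ unless $d\eps^2\le1$. In that
range $d^2/\eps^2\le\sqrt d/\eps^5$, so Theorem~\ref{thm:tv} is the better bound despite its
larger power of $d$.
\end{rema}

\subsection{Penalized Underdamped Langevin Monte Carlo with Stochastic Gradient}

Let $\mathcal F_k$ be the history of the algorithm just before $g_k$ is drawn. PSGULMC is
\eqref{eq:alg} with $g_k=\nabla U(x_k)+\zeta_k$.

\begin{assum}\label{ass:noise}
We have $\E[\zeta_k\mid\mathcal F_k]=0$ and
$\E[|\zeta_k|^2\mid\mathcal F_k]\le\sigma^2(1+|x_k|^2)$. The Brownian increments after $t_k$ are
independent of $(\mathcal F_k,\zeta_k)$.
\end{assum}

This covers the noise model of \cite{GHZ} after a change of $\sigma$. The case $\sigma=0$ is
PULMC.

\begin{prop}\label{prop:sg}
Let Assumption~\ref{ass:noise} hold, let $\eps\in(0,1/2)$ and take $\sqrt\delta=c\,\eps/\Lambda$.
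There are $\eta$ and $K$, with both $1/\eta$ and $K$ of order
\[
\tilde\Theta\Big(\frac{\Lambda^2}{\eps^{5/2}}+\frac{\sigma^2\Lambda}{\eps^3}\Big),
\]
such that PSGULMC satisfies $\W_2(\nu_k,\pi)\le\eps$ and $\TV(\nu_k,\pi)\le\eps$ for all $k\ge K$.
\end{prop}

\subsection{Avoiding the Lower Bound}

The proof of Theorem~\ref{thm:low} identifies two obstacles. Stability forces
$\eta=\mathcal O(\delta)$, and accuracy forces $\sqrt\delta=\mathcal O(\eps/\Lambda)$. To remove
the first, define R-PULMC as \eqref{eq:alg} with
\[
g_k=\nabla U(x_k+u_k\eta v_k),\qquad u_k\ \text{independent and uniform on }[0,1].
\]
To remove the second, we use ordinary rejection. An algorithm \emph{with restarts} makes
independent runs of $K$ steps until $x_K\in\C$, and returns that point.

\begin{prop}\label{prop:rand}
Let $\eps\in(0,1/2)$. Each statement below holds for a suitable $\eta=\tilde\Theta(1/K)$.
\begin{enumerate}
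\item[(a)] With $\sqrt\delta=c\,\eps/\Lambda$, R-PULMC has error at most $\eps$ in total
variation and in $\W_2$ after $K=\tO(\Lambda^{5/3}/\eps^2)$ steps.
\item[(b)] With $\sqrt\delta=c/\Lambda$ and $K=\tO(\Lambda^{5/3}/\eps^{2/3})$, R-PULMC with
restarts makes at most two runs in expectation. Its output law $\hat\nu$ satisfies
$D(\hat\nu\|\pi)\le\eps^2$, $\TV(\hat\nu,\pi)\le\eps$ and $\W_2(\hat\nu,\pi)\le\eps$.
\item[(c)] Under Assumption~\ref{ass:noise}, the conclusion of (b) holds for PSGULMC with
restarts, with the same $\delta$ and $K=\tO(\Lambda^2/\eps+\sigma^2\Lambda/\eps^2)$.
\end{enumerate}
\end{prop}

\section{Conclusion}

The quadratic penalty has Wasserstein bias of exact order $\sqrt\delta$, and PULMC has worst-case
total variation mixing time $\tilde\Theta(d^2/\eps^2)$ at fixed friction. Several questions remain
open. Our lower bound concerns accuracy at all times after $K$, assumes $\gamma\le G$, and obtains
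the factor $d^2$ from a potential of slope $d$. For bounded slope it establishes only the exponent
of $\eps$. We also do not know whether the exponents in Propositions~\ref{prop:sg} and
\ref{prop:rand} are optimal.

\begin{thebibliography}{99}\small
\bibitem{ADW} P.~Ali, W.~Dong and X.~Wang. Penalized nonreversible Langevin for constrained
sampling. arXiv:2609.25381, 2026.
\bibitem{ACZ} J.~Altschuler, S.~Chewi and M.~Zhang. Shifted composition IV. arXiv:2506.23062, 2025.
\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion
Operators}. Springer, 2014.
\bibitem{BDMP} N.~Brosse, A.~Durmus, \'E.~Moulines and M.~Pereyra. Sampling from a log-concave
distribution with compact support with proximal Langevin Monte Carlo. \emph{COLT}, 2017.
\bibitem{BEL} S.~Bubeck, R.~Eldan and J.~Lehec. Sampling from a log-concave distribution with
projected Langevin Monte Carlo. \emph{Discrete Comput. Geom.} 59, 2018.
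\bibitem{CLW} Y.~Cao, J.~Lu and L.~Wang. On explicit $L^2$-convergence rate estimate for
underdamped Langevin dynamics. \emph{Arch. Ration. Mech. Anal.} 247, 2023.
\bibitem{CCBJ} X.~Cheng, N.~Chatterji, P.~Bartlett and M.~Jordan. Underdamped Langevin MCMC: a
non-asymptotic analysis. \emph{COLT}, 2018.
\bibitem{GHZ} M.~G\"urb\"uzbalaban, Y.~Hu and L.~Zhu. Penalized overdamped and underdamped Langevin
Monte Carlo algorithms for constrained sampling. \emph{J. Mach. Learn. Res.} 25, 2024.
arXiv:2212.00570.
\bibitem{KVZ} Y.~Kook, S.~Vempala and M.~Zhang. In-and-Out: algorithmic diffusion for sampling
convex bodies. \emph{NeurIPS}, 2024.
\bibitem{Lam} A.~Lamperski. Projected stochastic gradient Langevin algorithms for constrained
sampling and non-convex learning. \emph{COLT}, 2021.
\bibitem{Led} M.~Ledoux. On optimal matching of Gaussian samples. \emph{Zap. Nauchn. Sem. POMI}
457, 2017.
\bibitem{Leh} J.~Lehec. Representation formula for the entropy and functional inequalities.
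\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 2013.
\bibitem{LL} B.~Li and J.~Lu. Space-time log-Sobolev inequality and hypocoercive hypercontractivity
for underdamped Langevin dynamics. arXiv:2605.25083, 2026.
\bibitem{LPST} Y.~P.~Liu, R.~Peng, A.~Stepin and C.~Tang. Near-optimal oracle bounds for isotropic
rounding. arXiv:2610.06706, 2026.
\bibitem{LS} L.~Lov\'asz and M.~Simonovits. Random walks in a convex body and an improved volume
algorithm. \emph{Random Structures Algorithms} 4, 1993.
\bibitem{Lu} J.~Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics.
arXiv:2605.01933, 2026.
\bibitem{OV} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the
logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.
\bibitem{Pey} R.~Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization
of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24, 2018.
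\bibitem{SL} R.~Shen and Y.~T.~Lee. The randomized midpoint method for log-concave sampling.
\emph{NeurIPS}, 2019.
\bibitem{XZ} Y.~Xin and Z.~Zhang. Active-trace complexity bounds for Moreau--Yosida unadjusted
Langevin sampling. arXiv:2608.13467, 2026.
\bibitem{YZY} Y.~Yu, S.~Zhang and L.~Yu. Randomized midpoint method for log-concave sampling under
constraints. arXiv:2405.15379.
\bibitem{ZDLG} S.~Zhang, Q.~Di, X.~Li and Q.~Gu. Dimension-independent convergence of underdamped
Langevin Monte Carlo in KL divergence. arXiv:2603.02429, 2026.
\end{thebibliography}

\appendix

\section{Notation}\label{app:not}

We write $|\cdot|$ for the Euclidean norm, $x^{(i)}$ for a coordinate, $\W_q$ for the Wasserstein
distance and $D(\cdot\|\cdot)$ for the KL divergence. The distance $\TV$ is half the $L^1$
distance. We set $Z_\delta=\int e^{-U}$ and $Z_0=\int_\C e^{-f}$. The Markov semigroup of
\eqref{eq:sde} is $P_t$, and $H_k=D(\Law(x_k,v_k)\|\mu)$. For random vectors $Y,Y'$ in $\R^{2d}$,
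put
\[
\mathcal E_T(Y,Y')=\E\,D\big(\Law(Y'\mid Y)\,\big\|\,P_T(Y,\cdot)\big).
\]

Let $F(x)=x-\mathrm{proj}_\C(x)$. This map is $1$-Lipschitz and is the gradient of the convex
function $\rho^2/2$. Hence $\nabla U=\nabla f+2F/\delta$, and $U+L|x|^2/2$ is convex. From
\eqref{eq:Lambda},
\begin{equation}\label{eq:basic}
d\sqrt\delta\le rp,\qquad \max(dL,\,LR/r)\le\Lambda^2,\qquad
|\nabla f|\le|\nabla f(0)|+LR+L\rho\le\Lambda+L\rho .
\end{equation}
If $p\le1/4$, then $L\delta\le1/16$. In that case $\pi_\delta$ has Gaussian tails, $\nabla U$ is
$3/\delta$-Lipschitz, and $|\nabla U|\le\Lambda+3\rho/\delta$. By \eqref{eq:basic}, the condition
$p\le c$ makes $\delta$ smaller than any prescribed constant.

\section{Known Inequalities}

We use the entropy inequality $\int g\,d\nu\le D(\nu\|\nu')+\log\int e^g\,d\nu'$ and the following
results. In (K3) and (K4), $P^0_t$ is the semigroup of \eqref{eq:sde} with $U$ replaced by a smooth
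potential $U_0$ that has bounded Hessian and at least quadratic growth. Norms are taken with respect
to its invariant law.

\begin{enumerate}
\item[(K1)] (\cite{LS}) A log-concave probability measure $\nu$ on a convex body of diameter at most
$2R$ satisfies $\inf_a\int|g-a|\,d\nu\le R\int|\nabla g|\,d\nu$.

\item[(K2)] (\cite{BGL,OV}) Let $\nu'\propto e^{-U_0}$ with $\nabla^2U_0\succeq-LI_d$, and let
$\mathcal I$ be the relative Fisher information of $\nu$ with respect to $\nu'$. The HWI inequality
states that $D(\nu\|\nu')\le\W_2(\nu,\nu')\sqrt{\mathcal I}+\frac L2\W_2^2(\nu,\nu')$. An inequality
of the form (K1) implies a Poincar\'e inequality. A Poincar\'e inequality together with
$D\le\mathcal I+a$ for all $\nu$ implies a log-Sobolev inequality, which in turn implies
$\W_2^2\le a'D$. In each implication, the new constant depends only on the given ones.

\item[(K3)] (\cite[Theorem 1]{CLW}) Suppose $\nabla^2U_0\succeq-LI_d$ and $e^{-U_0}$ has Poincar\'e
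constant at most $C_P$. Then $\|P^0_tg\|_2\le C_1e^{-c_1t}\|g\|_2$ for all $g$ of mean zero, where
$C_1,c_1>0$ depend only on $C_P,L,\gamma$.

\item[(K4)] (\cite[Theorem 5.2]{LL}) Suppose $\nabla^2U_0\succeq I_d$. There are $\tau>0$ and
$\alpha>1$, depending only on $\gamma$, such that $\|P^0_\tau g\|_{1+\alpha(s-1)}\le\|g\|_s$ for all
$s>1$. The cited statement concerns the adjoint semigroup, which is conjugate to $P_t^0$ by
$v\mapsto-v$.

\item[(K5)] (F\"ollmer's bound, \cite[Proposition 1]{Leh}) If $W$ is a Brownian motion for some
filtration and $w$ is progressively measurable, the law of $W+\int_0^\cdot w_t\,dt$ on $[0,T]$ has
divergence at most $\frac12\E\int_0^T|w_t|^2dt$ from Wiener measure.
\end{enumerate}

\section{Technical Lemmas}

All five lemmas assume $p\le c$. The first shows that the curvature of $U$ is small on average, for
any law close to $\mu$.

\begin{lemm}\label{lem:mom}
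If $D(\Law(x,\xi)\|\mu)\le H$ and $0\le s\le\sqrt\delta/9$, then
\begin{gather*}
\E\rho(x)^2\le C\delta(p+H),\qquad \E|\xi|^2\le C(d+H),\qquad
\E|\nabla U(x)|^2\le C\delta^{-1}(p+H),\\
\E|\nabla U(x+s\xi)-\nabla U(x)|^2\le Cs^2\delta^{-2}(p+H).
\end{gather*}
\end{lemm}

\begin{lemm}\label{lem:mix}
(a) For every $\nu$ we have $\W_2^2(\nu,\pi_\delta)\le CD(\nu\|\pi_\delta)$, and likewise with $\pi$
in place of $\pi_\delta$.

(b) There is $T_0\le C$ with the following property. Let $H$ and $H'$ be the divergences of
$\Law(Y)$ and $\Law(Y')$ from $\mu$. Then $H'\le H+\mathcal E_T(Y,Y')$ for all $T>0$, and
\[
H'\le\tfrac12H+2\mathcal E_T(Y,Y')\qquad\text{for all }T\ge T_0 .
\]
\end{lemm}

In the next lemma, $(X_t,V_t)$ is the continuous interpolation of \eqref{eq:alg}.

\begin{lemm}\label{lem:gir}
Let $\eta\le\sqrt\delta/9$ and $T=n\eta$. Suppose that for $k<n$ and $t\in I_k$,
\[
g_k=\nabla U(X_t)+\Delta_t+\zeta_k+e_k(t).
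\]
Here $\zeta_k$ is drawn together with $g_k$ and $\E[\zeta_k\mid\mathcal F_k]=0$, while the function
$e_k$ is $\mathcal F_k$-measurable and $\int_{I_k}e_k=0$. Assume $\E|\Delta_t|^2\le a_0$,
$\E|\zeta_k|^2\le a_1$ and $\E|e_k(t)|^2\le a_1$. Put
$\mathcal E=\mathcal E_T((x_0,v_0),(x_n,v_n))$. If $a_1=0$, then $\mathcal E\le Ta_0/(4\gamma)$. If
$T\le T_0+1$, then
\[
\mathcal E\le C\big(a_0+a_1\eta\delta^{-1/2}\log(1/\eta)\big).
\]
\end{lemm}

\begin{lemm}\label{lem:kl}
Let $\eta\le\sqrt\delta/9$ and $\kappa=\eta\delta^{-1/2}\log(1/\eta)$. Define
\[
(\theta,\beta)=
\begin{cases}
\big(\eta^2\delta^{-2}+\sigma^2\kappa,\ \ p\,\eta^2\delta^{-2}+\sigma^2\kappa\big)
 &\text{for PULMC and PSGULMC},\\
\big(\eta^2\delta^{-2}\kappa,\ \ p\,\eta^2\delta^{-2}\kappa\big)&\text{for R-PULMC}.
\end{cases}
\]
If $\theta\le c$, then from any initial law, $H_k\le Ce^{-ck\eta}H_0+C\beta$ for all $k$. For the
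Gaussian initial law, $H_0\le C\Lambda\log(1/\delta)$.
\end{lemm}

\begin{lemm}\label{lem:step}
If $\eta\le\delta$, the transition kernel $Q$ of PULMC satisfies $\TV(\mu Q,\mu)\le C\eta p$.
\end{lemm}

\section{Technical Proofs}\label{app:proofs}

\subsection*{Proof of Lemma~\ref{lem:trace}}

The convex body $\C_t=\{\rho\le t\}$ contains $B(0,r+t)$, so its outer normal satisfies
$x\cdot n(x)\ge r+t$. Also $|x|\le(r+t)R/r$ on $\C_t$. Apply the divergence theorem to
$x|g|e^{-f}$ and use \eqref{eq:basic}:
\[
\int_{\partial\C_t}|g|e^{-f}
\le\frac1{r+t}\int_{\C_t}\big((d+|x||\nabla f|)|g|+|x||\nabla g|\big)e^{-f}
\le\int_{\C_t}\Big((\Lambda+\Lambda^2\rho)|g|+\frac Rr|\nabla g|\Big)e^{-f}.
\]
Let $A'=\int\rho|g|\,d\pi_\delta$, which is finite. Multiply the display by $te^{-t^2/\delta}$ and
integrate over $t>0$. The coarea formula and
$\int_\rho^\infty te^{-t^2/\delta}dt=\frac\delta2e^{-\rho^2/\delta}$ give
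$A'\le\frac\delta2(A+\Lambda^2A')$. Hence $A'\le\delta A$.

Now multiply by $e^{-t^2/\delta}$ instead. Since
$\int_\rho^\infty e^{-t^2/\delta}dt\le\sqrt\delta\,e^{-\rho^2/\delta}$, we get
$\int_{\C^c}|g|\,d\pi_\delta\le\sqrt\delta(A+\Lambda^2A')\le2\sqrt\delta A$. The last two claims are
the case $g=1$. \qed

\subsection*{Proof of Theorem~\ref{thm:bias}}

Put $m=4(\Lambda c_\pi+R/r)\sqrt\delta$. Let $g$ be bounded and Lipschitz with $\int g\,d\pi=0$.
Since $\pi_\delta$ is proportional to $\pi$ on $\C$, we have
$\int_\C|g|\,d\pi_\delta\le c_\pi\int|\nabla g|\,d\pi_\delta$. Lemma~\ref{lem:trace} gives
\[
\int_{\C^c}|g|\,d\pi_\delta\le2p\int_{\C^c}|g|\,d\pi_\delta+\frac m2\int|\nabla g|\,d\pi_\delta .
\]
As $2p\le1/2$ and $\int_\C g\,d\pi_\delta=0$, it follows that
\begin{equation}\label{eq:dual}
\int g\,d(\pi_\delta-\pi)\le m\int|\nabla g|\,d\pi_\delta,\qquad
\int|g|\,d\pi_\delta\le(c_\pi+m)\int|\nabla g|\,d\pi_\delta .
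\end{equation}
The first inequality is unchanged by adding a constant to $g$, so it holds for all bounded Lipschitz
$g$.

Let $q>1$ with conjugate exponent $q'$, and let $\phi$ be bounded and Lipschitz. The Hopf--Lax
function $\phi_t(x)=\inf_y\{\phi(y)+|x-y|^q/(qt^{q-1})\}$ is bounded, is Lipschitz in $(t,x)$, and
solves $\partial_t\phi_t=-|\nabla\phi_t|^{q'}/q'$ almost everywhere. Set
$\omega_t=t^q\pi_\delta+(1-t^q)\pi$ for $t\in[0,1]$. By \eqref{eq:dual} and Young's inequality,
\[
\frac d{dt}\int\phi_t\,d\omega_t
\le\int\Big(qm\,t^{q-1}|\nabla\phi_t|-\frac{t^q|\nabla\phi_t|^{q'}}{q'}\Big)d\pi_\delta
\le\frac{(qm)^q}q .
\]
Integrate over $t$ and take the supremum over $\phi$. Kantorovich duality gives
$\W_q(\pi_\delta,\pi)\le qm$. Letting $q\downarrow1$ covers $q=1$.

Finally, apply (K1) to the density proportional to $e^{-f-L|x|^2/2}$ on $\C$. Removing the quadratic
term costs a factor $e^{LR^2/2}$, and centering at the mean costs a factor $2$. If $f$ is convex, the
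quadratic term is not needed. \qed

\subsection*{Proof of Proposition~\ref{prop:biaslow}}

Let $g$ be $1$-Lipschitz, $\bar g=\int g\,d\pi$, and
$\varphi(t)=\int_{\partial\C_t}(g-\bar g)e^{-f}$. The function $\varphi$ is continuous at $0$ and
grows at most like the exponential of a quadratic. By the coarea formula and dominated convergence,
\begin{equation}\label{eq:limit}
\frac1{\sqrt\delta}\int g\,d(\pi_\delta-\pi)
=\frac1{Z_\delta}\int_0^\infty e^{-u^2}\varphi(\sqrt\delta u)\,du
\ \longrightarrow\ \frac{\Gamma(3/2)}{Z_0}\int_{\partial\C}(g-\bar g)e^{-f}.
\end{equation}
The function $g=\mathrm{dist}(\cdot,\C^c)$ vanishes on $\partial\C$ and has $\bar g>0$. The limit is
then nonzero, which proves the first claim.

For the second, let $a=R/2$, $b=2r$ and $\Omega=\{(s,y)\in\R\times\R^{d-2}:|s|\le a,\ |y|\le a\}$.
Define
\[
\C=\{(s,y,z):(s,y)\in\Omega,\ |z|\le w(s,y)\},\qquad
w(s,y)=b\Big(1-\frac{|y|}a+\frac{1+s/a}{d-1}\Big).
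\]
The function $w$ is concave, takes values in $[0,2b]$, and is at least $r$ when $|y|\le a/2$. So
$\C$ satisfies Assumption~\ref{ass:main}. The average of $1-|y|/a$ over $|y|\le a$ is $1/(d-1)$.
Hence $Z_0=4b\,\mathrm{vol}(\Omega)/(d-1)$, and the marginal density of $s$ is proportional to
$2+s/a$. Take $g=s$, so that $\bar g=a/6$.

Since $|\nabla w|$ is constant, $s$ has mean zero on the two faces $z=\pm w$. Their total area is at
least $2\,\mathrm{vol}(\Omega)$. The face $|y|=a$ has area $Z_0(d-2)/(2a)$, and the faces $s=\pm a$
have total area $Z_0/a$. Using $g-\bar g\le a$ on these lateral faces,
\[
\frac1{Z_0}\int_{\partial\C}(g-\bar g)\le-\frac{(d-1)a}{12b}+\frac d2
\le-\frac{dR}{72r}+\frac{dR}{192r}.
\]
The limit in \eqref{eq:limit} therefore has absolute value at least $dR/(200r)$. \qed

\subsection*{Proof of Theorem~\ref{thm:tv}}

With $\eta=c\delta$, Lemma~\ref{lem:kl} gives $H_j\le Cp$ for all $j\ge K_1$, where
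$K_1=\tO(1/\eta)$. Fix such a $j$ and write $\omega=h\mu$ for the law of $(x_j,v_j)$. For $T=n\eta$,
\[
\omega Q^n-\mu=(\mu Q^n-\mu)+(\omega P_T-\mu)+(\omega-\mu)(Q^n-P_T).
\]
By Lemma~\ref{lem:step} and telescoping, the first term has total variation at most $CTp$. By
Lemma~\ref{lem:mix}(b) applied to the diffusion, and Pinsker's inequality, the second has total
variation at most $Ce^{-cT}$.

The third term is a product of two small errors. Put
$e(z)=\TV(Q^n(z,\cdot),P_T(z,\cdot))\le1$. Since $|h-1|\le(\sqrt h-1)^2+2|\sqrt h-1|$, its total
variation is at most
\[
\int|h-1|\,e\,d\mu\le2\int(\sqrt h-1)^2d\mu+\int e^2\,d\mu
\le2H_j+\frac12\int D\big(Q^n(z,\cdot)\|P_T(z,\cdot)\big)\mu(dz).
\]
The last integral is the quantity $\mathcal E$ of Lemma~\ref{lem:gir} for PULMC started from $\mu$.
That chain has divergence at most $Cp$ from $\mu$ at all times, by Lemma~\ref{lem:kl}. Estimate
\eqref{eq:rem} below lets us take $a_0=Cp$ and $a_1=0$, so $\mathcal E\le CTp$.

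Choose $T$ to be a large multiple of $\log(1/p)$. Together with Lemma~\ref{lem:trace}, this gives
$\TV(\nu_k,\pi)\le Cp\log(1/p)$ for all $k\ge K:=K_1+n$. Projecting $x_k$ onto $\C$ and using
Lemma~\ref{lem:mom},
\[
\W_1(\nu_k,\pi)\le\E\rho(x_k)+2R\,\TV(\nu_k,\pi)\le Cp\log(1/p).
\]
Both bounds are at most $\eps$ when $p=c\eps/\log(1/\eps)$, and
$K=\tO(1/\delta)=\tO(\Lambda^2/\eps^2)$. \qed

\subsection*{Proof of Theorem~\ref{thm:low}}

In this proof $C$ and $c$ are absolute constants, and $\lambda=2/\delta$. Since $\C$ is a product,
each of the first two coordinates evolves on its own.

\emph{Step 1: $\lambda\eta\le4e\gamma$.} Write $\psi_j=\psi_j(\eta)$. The pair
$z_k=(x_k^{(1)},v_k^{(1)})$ satisfies
\[
z_{k+1}=Mz_k+b(z_k)+\xi_k,\qquad
M=\begin{pmatrix}1-\lambda\psi_2&\psi_1\\-\lambda\psi_1&\psi_0\end{pmatrix},
\]
where $b$ is bounded and the $\xi_k$ are i.i.d.\ nondegenerate Gaussian vectors. Suppose $M$ has an
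eigenvalue of modulus $\alpha>1$, with left eigenvector $\ell$. Then
$|\ell z_{k+1}|\ge\alpha|\ell z_k|-\sup|\ell b|-|\ell\xi_k|$. So there is a level $A$ such that, once
$|\ell z_k|\ge A$, the sequence diverges with probability at least $1/2$. From any state, this level
is reached in one step with probability bounded below. By L\'evy's zero--one law, $|z_k|\to\infty$
almost surely.

However, for $k\ge K$, both $x_k^{(1)}$ and $x_{k+1}^{(1)}$ lie in $[-1,1]$ with probability at least
$1-2\eps$. On that event $\psi_1|v_k^{(1)}|\le2+\psi_2G+|\xi_k|$, which contradicts the divergence.
Hence $\det M\le1$ and $\operatorname{tr}M\ge-2$, and so
\[
\lambda(\psi_1^2-\psi_0\psi_2)\le1-\psi_0\le\gamma\eta,\qquad\lambda\psi_2\le4 .
\]
If $\gamma\eta\le1$, then $\psi_1^2\ge\psi_0\eta^2$ and $\psi_2\le\eta^2/2$ give
$\psi_1^2-\psi_0\psi_2\ge\eta^2/(2e)$. If $\gamma\eta>1$, then
$\psi_2=(\eta-\psi_1)/\gamma\ge\eta/(e\gamma)$. The claim follows in both cases.

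\emph{Step 2: $\lambda\ge cG^2/\eps^2$.} The idea is that the slope pushes the particle against the
wall, and each bounce keeps it outside $\C$ for some time. Shift the first coordinate by $1$, multiply
space and time by $G$, and start the clock at step $K$. Its interpolation satisfies
\[
dX_t=V_t\,dt,\qquad dV_t=(-\gamma'V_t-1+\Phi_t)\,dt+\sqrt{2\gamma'}\,dW_t .
\]
Here $\gamma'=\gamma/G\le1$, the stepsize is $\eta'=G\eta$, and
$|\Phi_t|=\lambda'\,\mathrm{dist}(X_{k\eta'},[0,2G])$ during step $k$, with $\lambda'=\lambda/G^2$.
The target marginal is proportional to $e^{-x}$ on $[0,2G]$. It gives mass at least $1-e^{-3}$ to
$I=[0,\min(3,2G)]$.

Let $n=\lceil20/\eta'\rceil$, $\tau=n\eta'$ and $J=\int_0^{2\tau}|\Phi_t|\,dt$. By variation of
constants,
\[
X_{2\tau}-X_\tau-e^{-\gamma'\tau}(X_\tau-X_0)
=\int_0^\tau(V_{t+\tau}-e^{-\gamma'\tau}V_t)\,dt\le\tau J-\tau(1-e^{-20})+N,
\]
where $N$ is a centered Gaussian variable. Let $E$ be the event that $X_0,X_\tau,X_{2\tau}\in I$,
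$N\le0$ and $\sup_{[0,80]}|W|\le C$. For $C$ large and $\eps\le1/100$, it has probability at least
$1/4$. On $E$ the left side is at least $-6$, so $J\ge1/2$. If $n=1$, then $J=0$ on $E$. Therefore
$n\ge2$ and $\tau\le40$.

On $E$, the mean value theorem gives a time in $[0,\tau]$ at which $|V|\le1$. Gronwall's inequality
then gives $\sup_{[0,2\tau]}|V|\le C(1+J)\le CJ$. Let $m$ be the number of indices $0\le k<2n$ with
$X_{k\eta'}\notin[0,2G]$. Each such iterate comes at most $m$ steps after one in $[0,2G]$, so its
distance to this interval is at most $CJm\eta'$. Thus $J\le C\lambda'(m\eta')^2J$, that is,
$m\eta'\ge c/\sqrt{\lambda'}$ on $E$. On the other hand, $\E[m\eta']\le2\tau\eps\le80\eps$. Hence
$\lambda'\ge c/\eps^2$.

\emph{Step 3: $K\eta\ge c\gamma$.} Return to the original units. Until it leaves $[-1,1]$, the second
coordinate equals
\[
Y_t=x_0^{(2)}+\psi_1(t)v_0^{(2)}+\sqrt{2\gamma}\int_0^te^{-\gamma(t-s)}W^{(2)}_s\,ds .
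\]
Let $T=K\eta$. Since $\psi_1(t)^2\le t/\gamma$, Doob's inequality gives
$\E\sup_{[0,T]}Y^2\le C(\delta+(1+\delta)T/\gamma)$. Accuracy at step $K$ requires
$\mathbb P(\sup_{[0,T]}|Y|>1/2)\ge1/2-\eps$. By Step 2, $\delta\le C\eps_0^2$. So $T\ge c\gamma$ if
$\eps_0$ is small.

The three steps give $K\ge c\gamma/\eta\ge c\lambda\ge cG^2/\eps^2$. \qed

\subsection*{Proofs of Propositions~\ref{prop:sg} and \ref{prop:rand}}

In each case we choose $\eta\le\sqrt\delta/9$ so that $\theta\le c$ and $\beta\le c\eps^2$ in
Lemma~\ref{lem:kl}. Then $H_k$ is at most a small multiple of $\eps^2$ after $\tO(1/\eta)$ steps.

Without restarts we have $p=c\eps$. Lemma~\ref{lem:trace}, Theorem~\ref{thm:bias},
Lemma~\ref{lem:mix}(a) and Pinsker's inequality give
\[
\TV(\nu_k,\pi)+\W_2(\nu_k,\pi)\le C(\sqrt{H_k}+p)\le\eps .
\]
For PSGULMC it suffices that $\eta\le c\sqrt\eps\,\delta$ and
$\sigma^2\eta\log(1/\eta)\le c\eps^2\sqrt\delta$. For R-PULMC it suffices that
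$\eta^3\log(1/\eta)\le c\eps\delta^{5/2}$. This proves Proposition~\ref{prop:sg} and part (a).

With restarts, $p$ is a small constant and $\nu_K(\C)\ge1-2p-\sqrt{H_K}\ge1/2$. The output law is
$\hat\nu=\nu_K(\cdot\mid\C)$. The chain rule gives $\nu_K(\C)D(\hat\nu\|\pi)\le H_K$. Pinsker's
inequality and Lemma~\ref{lem:mix}(a) give the other two metrics. For R-PULMC it suffices that
$\eta^3\log(1/\eta)\le c\eps^2\delta^{5/2}$. For PSGULMC it suffices that $\eta\le c\eps\delta$ and
$\sigma^2\eta\log(1/\eta)\le c\eps^2\sqrt\delta$. This proves (b) and (c). \qed

\subsection*{Proof of Lemma~\ref{lem:mom}}

We first show that for $(x,\xi)\sim\mu$ and $0<s\le\sqrt\delta/9$,
\begin{equation}\label{eq:exp}
\E e^{\rho(x)^2/(2\delta)}\le1+Cp,\qquad
\E\exp\Big(\frac{|F(x+s\xi)-F(x)|^2}{8s^2}\Big)\le1+Cp .
\end{equation}
Lemma~\ref{lem:trace} with $8\delta$ in place of $\delta$ gives $Z_{8\delta}/Z_0\le1+Cp$. The first
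expectation equals $Z_{2\delta}/Z_\delta$, so the first bound follows.

The derivative $A=DF$ exists almost everywhere, is symmetric with $0\preceq A\preceq I_d$, and vanishes
in the interior of $\C$. Almost surely,
\[
s^{-2}|F(x+s\xi)-F(x)|^2\le\int_0^1\xi^\top A(x+us\xi)\,\xi\,du .
\]
By Jensen's inequality, it suffices to prove for $0\le b\le s$ and $y=x+b\xi$ that
\[
J:=\E\big[1_{\{y\notin\C\}}e^{\xi^\top A(y)\xi/8}\big]\le Cp .
\]
Convexity of $U+L|\cdot|^2/2$ gives
$\pi_\delta(y-b\xi)\le\pi_\delta(y)\exp(b\nabla U(y)\cdot\xi+Lb^2|\xi|^2/2)$. Put
$B=A(y)/4+Lb^2I_d$. Since $dLb^2\le p^2$, we have $0\preceq B\preceq I_d/2$. Integrating first in
$\xi$,
\[
J\le\int_{\C^c}\frac{e^{b^2|\nabla U|^2}}{\sqrt{\det(I_d-B)}}\,d\pi_\delta
\le C\int_{\C^c}\det(I_d+A)\,e^{\rho^2/(4\delta)}\,d\pi_\delta .
\]
The second step uses $\det(I_d-B)^{-1/2}\le e^{\operatorname{tr}B}$,
$e^{\operatorname{tr}A/4}\le\det(I_d+A)$ and $b^2|\nabla U|^2\le1+\rho^2/(4\delta)$.

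The determinant is absorbed by the change of variables $z=y+F(y)$. This map is bi-Lipschitz, has
Jacobian $\det(I_d+A)$, and satisfies $\rho(z)=2\rho(y)$. By \eqref{eq:basic},
\[
f(z)-f(y)\le(\Lambda+2L\rho(y))\rho(y)\le1+\rho(y)^2/(4\delta).
\]
Therefore
\[
J\le\frac C{Z_\delta}\int_{\C^c}e^{-f(z)-\rho(z)^2/(8\delta)}dz
=C\,\frac{Z_{8\delta}-Z_0}{Z_\delta}\le Cp,
\]
which proves \eqref{eq:exp}.

For a general law, apply the entropy inequality to the two exponents in \eqref{eq:exp} and to
$|\xi|^2/4$. This gives the first two claims and $\E|F(x+s\xi)-F(x)|^2\le Cs^2(p+H)$. The third claim
follows from $|\nabla U|\le\Lambda+3\rho/\delta$ and $\Lambda^2=p^2/\delta$. In the fourth, $\nabla f$
contributes at most $Cs^2(d+H)$, which is absorbed by \eqref{eq:basic}. \qed

\subsection*{Proof of Lemma~\ref{lem:mix}}

By \eqref{eq:dual} and (K2), $\pi_\delta$ has Poincar\'e constant at most $C$. By \eqref{eq:exp} and
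$|x|\le R+\rho$,
\begin{equation}\label{eq:gauss}
\int e^{\lambda|x|^2}d\pi_\delta\le Ce^{2\lambda R^2}\qquad\text{for }0\le\lambda\le1/(4\delta).
\end{equation}
We will prove a log-Sobolev inequality for $\pi_\delta$ and the bound $\|P_T\|_{L^2\to L^4}\le1$. For
both we may assume that $U$ is smooth. Indeed, mollification preserves the Hessian bounds, and the
mollified potentials and their gradients converge uniformly. So the Poincar\'e inequality and
\eqref{eq:gauss} persist, and both conclusions pass to the limit.

(a) The entropy inequality and \eqref{eq:gauss} with $\lambda=2(L+1)$ give
$\W_2^2(\nu,\pi_\delta)\le D(\nu\|\pi_\delta)/(L+1)+C$. The HWI inequality gives
$D\le\frac12\mathcal I+\frac{L+1}2\W_2^2$. Hence $D\le\mathcal I+C$, and (K2) yields the log-Sobolev
inequality and the claim for $\pi_\delta$. The claim for $\pi$ follows by letting $\delta\to0$.

(b) Let $U_0=U+(L+1)|x|^2/2$, with Gibbs law $\mu^0$ on phase space. Then
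$d\mu/d\mu^0\le e^{(L+1)|x|^2/2}$, and $\mu^0\le C\mu$ by \eqref{eq:gauss} and Jensen's inequality.
Iterating (K4) gives a time $T_1=T_1(\gamma)$ with $\|P^0_{T_1}\|_{L^{3/2}\to L^9}\le1$.

Let $\mathbb P$ and $\mathbb P^0$ be the stationary laws on $[0,T_1]$ of the diffusions
$Y_t=(X_t,V_t)$ with potentials $U$ and $U_0$. By Girsanov's theorem,
\[
\frac{d\mathbb P}{d\mathbb P^0}=\frac{d\mu}{d\mu^0}(Y_0)\,e^{M-\langle M\rangle/2},\qquad
\langle M\rangle=\frac{(L+1)^2}{2\gamma}\int_0^{T_1}|X_t|^2dt,
\]
where $M$ is the terminal value of a continuous $\mathbb P^0$-martingale. Use
$\E^0e^{18M-162\langle M\rangle}\le1$, the Cauchy--Schwarz inequality, and then Jensen's inequality in
time:
\[
\E^0\Big(\frac{d\mathbb P}{d\mathbb P^0}\Big)^9
\le\Big(\E^0e^{9(L+1)|X_0|^2+162\langle M\rangle}\Big)^{1/2}
\le\Big(\int e^{\lambda|x|^2}d\mu^0\Big)^{1/2}\le C .
\]
Here $\lambda=9(L+1)+81(L+1)^2T_1/\gamma$, which is at most $1/(4\delta)$ when $p\le c$. For
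$a,b\ge0$, H\"older's inequality now gives
\[
\int a\,P_{T_1}b\,d\mu\le C\Big(\int a^{9/8}P^0_{T_1}(b^{9/8})\,d\mu^0\Big)^{8/9}
\le C\|a\|_{L^{81/64}(\mu^0)}\|b\|_{L^{27/16}(\mu^0)}
\le C\|a\|_{L^{4/3}(\mu)}\|b\|_{L^2(\mu)} .
\]
Thus $\|P_{T_1}\|_{L^2\to L^4}\le C$. Combined with (K3) for $U$, this gives $T_0\le C$ such that
$\|P_Tg\|_4\le\frac12\|g\|_2$ whenever $T\ge T_0$ and $\int g\,d\mu=0$. For such $g$ and any constant
$m$, expanding the fourth power gives
\[
\|m+P_Tg\|_4^4\le m^4+8m^2\|P_Tg\|_4^2+3\|P_Tg\|_4^4\le(m^2+\|g\|_2^2)^2 .
\]
Hence $\|P_T\|_{L^2\to L^4}\le1$ for $T\ge T_0$.

By the chain rule, $\Law(Y,Y')$ has divergence $H+\mathcal E_T(Y,Y')$ from $\mu(dy)P_T(y,dy')$. We may
assume this is finite. Data processing gives $H'\le H+\mathcal E_T(Y,Y')$. Let $h_0,h_1$ be the
densities of $Y,Y'$ with respect to $\mu$. For $T\ge T_0$, the entropy inequality gives
\[
\tfrac34H+\tfrac12H'\le H+\mathcal E_T(Y,Y')+\log\int h_0^{3/4}P_T(h_1^{1/2})\,d\mu .
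\]
The integral is at most $\|h_0^{3/4}\|_{4/3}\|h_1^{1/2}\|_2=1$, which finishes the proof. \qed

\subsection*{Proof of Lemma~\ref{lem:gir}}

Suppose an adapted process solves \eqref{eq:sde} with an extra drift $w_t$ in the velocity, and agrees
with $(X,V)$ at times $0$ and $T$. It is then the solution of \eqref{eq:sde} driven by
$W+(2\gamma)^{-1/2}\int w$. Apply (K5) conditionally on the initial state, and then data processing:
\begin{equation}\label{eq:gir}
\mathcal E\le\frac1{4\gamma}\,\E\int_0^T|w_t|^2dt .
\end{equation}
If $a_1=0$, take $(X,V)$ itself, with $w=-\Delta$.

In general, we spread each error over a longer interval. Let $\ell_k=\min(\sqrt\delta,T-t_k)\ge\eta$
and $J_k=[t_k,t_k+\ell_k]$. Put $\chi_k=(\zeta_k+e_k)1_{I_k}$. Let $\hat\chi_k$ be the
$L^2(J_k)$-projection of $\chi_k$ onto affine functions, extended by zero. Let $m_k$ vanish before
$t_k$ and solve $m_k''=\chi_k-\hat\chi_k$ with zero initial data. The right side is orthogonal to affine
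functions on $J_k$. Therefore $m_k$ and $m_k'$ vanish from time $t_k+\ell_k$ on.

Set $m=\sum_{k<n}m_k$. The process $(X+m,V+m')$ is adapted and has the required endpoints. Its extra
drift is
\[
w=\gamma m'+\nabla U(X+m)-\nabla U(X)-\sum_k\hat\chi_k-\Delta .
\]
Hence $|w|\le|\Delta|+C|\sum_kS_k|$, where $S_k=(m_k',\,m_k/\delta,\,\hat\chi_k)$. This triple is
linear in $\chi_k$, so we treat $\zeta_k$ and $e_k$ separately. The kernel of the projection is bounded
by $4/\ell_k$ and is $6/\ell_k^2$-Lipschitz in each variable. Also $\ell_k^2\le\delta\le1$.

The part of $S_k$ due to $\zeta_k$ is $\zeta_k$ times deterministic coefficients bounded by
$C\eta\ell_k^{-1}1_{J_k}$. The $\zeta_k$ are orthogonal in $L^2$. Their contribution to
\eqref{eq:gir} is therefore at most
\[
Ca_1\sum_{k<n}\frac{\eta^2}{\ell_k}\le Ca_1\Big(\frac{T\eta}{\sqrt\delta}+\eta(1+\log n)\Big).
\]

Since $e_k$ has integral zero, its part of $S_k$ is bounded by
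$C\bar e_k(\eta1_{I_k}+\eta^2\ell_k^{-2}1_{J_k})$, where $\bar e_k=\eta^{-1}\int_{I_k}|e_k|$ and
$\E\bar e_k^2\le a_1$. For $t\in I_{n-i}$ we have
\[
\sum_{k:\,t\in J_k}\frac{\eta^2}{\ell_k^2}\le\frac{2\eta}{\sqrt\delta}+\sum_{j\ge i}\frac1{j^2}
\le\frac{2\eta}{\sqrt\delta}+\frac2i .
\]
By Minkowski's inequality, the $e_k$ contribute at most $Ca_1(T\eta^2/\delta+\eta)$. When
$T\le T_0+1$, both contributions are at most $Ca_1\eta\delta^{-1/2}\log(1/\eta)$. \qed

\subsection*{Proof of Lemma~\ref{lem:kl}}

For $t=t_k+s\in I_k$ we have
\[
X_t=x_k+\psi_1(s)v_k+N_s-\psi_2(s)g_k .
\]
Here $N_s$ is a centered Gaussian vector, independent of $(\mathcal F_k,g_k)$. Its covariance is $I_d$
times $2\gamma\int_0^s\psi_1^2=2\psi_2(s)-\psi_1(s)^2\le\gamma s^3$.

\emph{PULMC and PSGULMC.} In Lemma~\ref{lem:gir}, take $e_k=0$ and
$\Delta_t=\nabla U(x_k)-\nabla U(X_t)$. Write $\psi_1(s)v_k+N_s=\sqrt{2\psi_2(s)}\,\xi$, and note that
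$2\psi_2(s)\le\eta^2$. If $(x_k,v_k)$ had law $\mu$, then so would $(x_k,\xi)$. By data processing,
$D(\Law(x_k,\xi)\|\mu)\le H_k$. Lemma~\ref{lem:mom} gives $\E|\zeta_k|^2\le C\sigma^2(1+H_k)$ and
\begin{equation}\label{eq:rem}
\E|\Delta_t|^2\le C\frac{\eta^2}{\delta^2}(p+H_k)+C\frac{\eta^4}{\delta^2}\E|g_k|^2
\le C\frac{\eta^2}{\delta^2}(p+H_k)+C\sigma^2\kappa(1+H_k).
\end{equation}

\emph{R-PULMC.} Let $\bar g_k=\E[g_k\mid\mathcal F_k]$, and take
\[
\zeta_k=g_k-\bar g_k,\qquad e_k(t)=\bar g_k-\nabla U(x_k+sv_k),\qquad
\Delta_t=\nabla U(x_k+sv_k)-\nabla U(X_t).
\]
Comparing each gradient with $\nabla U(x_k)$, Lemma~\ref{lem:mom} bounds $\E|\zeta_k|^2$ and
$\E|e_k(t)|^2$ by $C\eta^2\delta^{-2}(p+H_k)$. It also gives $\E|g_k|^2\le C\delta^{-1}(p+H_k)$. Since
$|\psi_1(s)-s|\le\gamma s^2$ and $d\le rp/\sqrt\delta$,
\[
\E|\Delta_t|^2\le\frac C{\delta^2}\Big(\eta^4(d+H_k)+\eta^3d+\frac{\eta^4}\delta(p+H_k)\Big)
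\le C\frac{\eta^3}{\delta^{5/2}}(p+H_k).
\]

\emph{The recursion.} Let $n=\lceil T_0/\eta\rceil$. In all cases, Lemma~\ref{lem:gir} applied from
step $j$ gives, for $1\le i\le n$,
\[
\mathcal E_{i\eta}\big((x_j,v_j),(x_{j+i},v_{j+i})\big)\le C\Big(\beta+\theta\max_{0\le l<i}H_{j+l}\Big).
\]
For $\theta\le c$, the first inequality of Lemma~\ref{lem:mix}(b) and induction on $i$ give
$H_{j+i}\le2H_j+C\beta$. The second inequality then gives
\[
H_{j+n}\le\big(\tfrac12+C\theta\big)H_j+C\beta\le\tfrac34H_j+C\beta .
\]
Iterating over blocks of $n$ steps proves the first claim.

For the Gaussian initial law, smoothness gives $\E U(x_0)\le f(0)+d/2$. Also
$Z_\delta\le2Z_0\le2(2R)^de^{r\Lambda-f(0)}$. The Gaussian entropy and the velocity terms contribute at
most $Cd\log(1/\delta)$. Hence $H_0\le C\Lambda\log(1/\delta)$. \qed

\subsection*{Proof of Lemma~\ref{lem:step}}

Let $(x,v)\sim\mu$, let $(x',v')$ be the next iterate, and write $\psi_j=\psi_j(\eta)$.
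Lemma~\ref{lem:trace} gives $\E|\nabla U(x)|\le4\Lambda$. Also $\sqrt\eta\,\Lambda\le p$, and we may
assume $\gamma\eta\le1/2$.

Without the force terms, the new velocity and the displacement are jointly Gaussian and independent of
$x$. Per coordinate, their variances are $1$ and $2\psi_2$ and their covariance is $\psi_1$. We can
therefore write
\[
v'=V-\psi_1\nabla U(x),\qquad x'=y+\psi_1v',\qquad y=x+a\nabla U(x)+s\xi .
\]
Here $x,V,\xi$ are independent, $V$ and $\xi$ are standard Gaussian, $a=\psi_1^2-\psi_2\in[0,\eta^2]$
and $s^2=2\psi_2-\psi_1^2\le\gamma\eta^3$. Define the volume-preserving bijection
\[
\Psi(x,v)=\big(x+\psi_1(v-\psi_1\nabla U(x)),\ v-\psi_1\nabla U(x)\big).
\]
We compare, in turn, the laws of $(x',v')$, $\Psi(y,V)$, $\Psi(x,V)$ and $(x,V)$.

First, condition on $(x,\xi)$. Then $(x',v')$ and $\Psi(y,V)$ are the same function of Gaussian vectors
with identity covariance and means $-\psi_1\nabla U(x)$ and $-\psi_1\nabla U(y)$. Their total variation
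distance is at most
\[
\eta\,\E|\nabla U(y)-\nabla U(x)|\le3\E|y-x|\le C(\eta^2\Lambda+\eta^{3/2}\sqrt d)\le C\eta p .
\]

The second distance is at most $\TV(\Law(y),\pi_\delta)$. Let $\Phi=\mathrm{id}+a\nabla U$, which is a
bi-Lipschitz bijection. Then
\[
\TV(\Law(y),\pi_\delta)\le\TV(\Law(x+s\xi),\pi_\delta)+\TV(\Law(\Phi(x)),\pi_\delta).
\]
Differentiating $\pi_\delta$ along the translation bounds the first term by
$s\,\E|\xi\cdot\nabla U(x)|\le4s\Lambda\le C\eta p$. By a change of variables and $1-e^{-t}\le t$, the
second term is at most
\[
\E\big(U(\Phi(x))-U(x)-\log\det D\Phi(x)\big)_+\le2a\,\E|\nabla U(x)|^2+2aLd\le C\eta^2p/\delta ,
\]
where we used Lemma~\ref{lem:mom} with $H=0$.

For the third distance, let $\mathcal H(x,v)=U(x)+|v|^2/2$ and $\bar x=x-\psi_1v$. Then
$\Psi^{-1}(x,v)=(\bar x,v+\psi_1\nabla U(\bar x))$. Convexity of $U+L|\cdot|^2/2$ gives
\[
\mathcal H(\Psi^{-1}(x,v))-\mathcal H(x,v)\le\frac{\eta^2}2\big(L|v|^2+|\nabla U(\bar x)|^2\big).
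\]
Since $\Psi$ preserves volume, $\TV(\Psi_\#\mu,\mu)$ is at most the $\mu$-expectation of the right side.
By Lemma~\ref{lem:mom}, this is at most $C\eta^2p/\delta$. As $\eta\le\delta$, the three distances sum
to at most $C\eta p$. \qed

\end{document}
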